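# Rotation Needs an Even Dimension

Claude

*Autonomous unpublished manuscript*

### A Parity Law for Weight-Tied In-Context Learning

## Abstract

We show that the optimal loss of a deep **weight-tied linear transformer** on Gaussian linear regression depends on the **parity of the dimension**. Let the model have $L$ layers and $n$ examples, and fix the dimension. As $L\to\infty$ and $n/L\to\infty$, the optimal loss is $\big((4+o(1))L/(en)\big)^L$ in every odd dimension and $\big((2\sqrt2+o(1))L/(en)\big)^L$ in every even one. An exponential gap persists whenever $L/n$ has a finite limit.

In even dimension, for large $L$ and $n/L$, we determine the form of all global minimisers exactly. They are the matrices $aI+kJ$, where $J$ is an *orthogonal complex structure*.

As an application, we prove a theorem on **context collapse**. When such a transformer extends a long context with its own predictions, its estimate either vanishes or blows up, according to the depth modulo four.

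# 1 Introduction

## 1.1 Background

A prompt consists of $n$ independent covariates $x_i\sim\mathcal N(0,I_d)$ with labels $y_i=w_*^\top x_i$, where $w_*\sim\mathcal N(0,I_d)$. With the sparse weights of Ahn et al. [Ahn+23], shared across $L$ layers, a linear transformer has a single parameter $A\in\mathbb R^{d\times d}$. Its prediction at a query $x$ is $w_L^\top x$, where

$$w_0=0,\qquad w_{\ell+1}=w_\ell-\frac1nA^\top\sum_{i=1}^nx_i\,(x_i^\top w_\ell-y_i).\tag{1.1}$$

Its expected squared prediction error, the *in-context loss*, is

$$f(A)=\mathbb E\,\Big\|\Big(I-\frac1nA^\top W\Big)^L\Big\|_F^2,\qquad W=\sum_{i=1}^nx_ix_i^\top.$$

See Ott [Ott26, Lemma 2.4.9, Proposition 2.4.16], who also reduces general covariances to this case.

## 1.2 Motivation

Ott proved that for $d=L=2$ the minimisers of $f$ have a skew-symmetric part once $n\ge15$. In experiments with deeper models, he reported that the singular values of this part tend to equalise, which he calls *spectral isotropy*.

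A nonzero skew-symmetric matrix has equal singular values exactly when it is a multiple of an element of

$$\mathcal J_d=\{J\in\mathbb R^{d\times d}:J^\top=-J,\ J^2=-I\},$$

the set of orthogonal complex structures. This set is empty for odd $d$. We therefore ask:

**Does a weight-tied transformer learn better in even dimension than in odd dimension?**

## 1.3 Contributions

**Contributions for in-context learning** It does, by a factor exponential in the depth (Theorem 2.1.1). In particular, appending one irrelevant Gaussian feature to an odd-dimensional task lowers the attainable loss exponentially. In even dimension, spectral isotropy holds exactly once $L$ and $n/L$ are large (Theorem 2.1.2).

**Contributions for context collapse** Ott introduced this term for the degradation of a model that conditions on its own output. We prove that it occurs for the optimal transformer even when no data is discarded, and that the rotation determines its direction (Theorem 3.1.1).

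# 2 In-context learning

## 2.1 Problem statement and main theorems

Throughout, $d$ is fixed. We seek the minimum $f_d^*(n,L)$ of $f$ over all real $d\times d$ matrices, and the matrices attaining it.

**Theorem 2.1.1** (Parity law). *There are functions $\Lambda^{\rm ev}<\Lambda^{\rm odd}$ on $[0,\infty)$, independent of $d$, with the following property. If $L\to\infty$ and $\sqrt{L/n}\to\varepsilon\in[0,\infty)$, then*

$$\frac nL\,f_d^*(n,L)^{1/L}\longrightarrow\begin{cases}e^{\Lambda^{\rm odd}(\varepsilon)}&d\text{ odd},\\ e^{\Lambda^{\rm ev}(\varepsilon)}&d\text{ even}.\end{cases}$$

*For $\varepsilon=0$ these limits are $4/e$ and $2\sqrt2/e$. If $A$ is required to be symmetric, the limit is $e^{\Lambda^{\rm odd}(\varepsilon)}$ in every dimension.*

Both functions are given in Lemma 2.4.3.

**Theorem 2.1.2** (Global minimisers). *Let $d$ be even.*

1. *In the limit above, minimisers $A$ satisfy*
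$$\operatorname{dist}\Big(\sqrt{n/L}\,(I-A),\ \beta_*I+\kappa_*\mathcal J_d\Big)\to0,$$
*where $\beta_*$ and $\kappa_*>0$ depend only on $\varepsilon$. For $\varepsilon=0$, we have $\beta_*=0$ and $\kappa_*=\sqrt{\log2}$.*
2. *There is a constant $C_d$ such that, for $L\ge C_d$ and $n\ge C_dL$,*
$$\arg\min f=\{aI+kJ:J\in\mathcal J_d\}$$
*for a single pair $a\in\mathbb R$, $k>0$.*

Theorem 2.1.1 and part 1 follow from Corollary 2.3.3 and Proposition 2.4.4. Part 2 follows from Proposition 2.5.3.

## 2.2 Relation to existing work

Exact minimisers were known for $L=1$ [Ahn+23], and for $d=L=2$ and $n=1$ [Ott26]. Gatmiry et al. [Gat+24] locate the optimal positive semidefinite preconditioner near the identity when $n$ is exponentially large in $L$. Bordelon, Letey and Pehlevan [BLP25] show that gradient flow from zero stays among the multiples of the identity. By Theorem 2.1.1, those matrices are exponentially suboptimal precisely in even dimension. Xiao and Li [XL26] observe that rare prompts dominate the loss at large depth.

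Skew-symmetric terms are known to accelerate continuous-time dynamics [HHS93; LNP13; Fut+21]. Our tools include the Laplace principle [DZ98] and the variational characterisation of the BFGS update [Fle91]; Lemma 2.4.1 is a block version of the latter.

## 2.3 Reduction to a variational problem

Put $N=n-d-1$ and $\varepsilon=\sqrt{L/N}$, and define $G$ and $B$ by

$$\frac WN=I-\varepsilon G,\qquad A=\frac nN(I-\varepsilon B).\tag{2.1}$$

Then $I-\frac1nWA=\varepsilon M$, where

$$M=M_\varepsilon(B,G)=B+G(I-\varepsilon B).$$

Hence $f(A)=\varepsilon^{2L}F(B)$ with $F(B)=F_{L,\varepsilon}(B)=\mathbb E\|M^L\|_F^2$.

By the Wishart density formula, the symmetric matrix $G$ has density proportional to $e^{-L\mathcal I(G)}$. Here $\mathcal I(G)=\sum_j\iota(g_j)$ is a sum over the eigenvalues of $G$, and

$$\iota(g)=\frac{-\varepsilon g-\log(1-\varepsilon g)}{2\varepsilon^2},$$

with $\iota(g)=\infty$ for $\varepsilon g\ge1$. For $\varepsilon=0$ we set $\iota(g)=g^2/4$. This defines $F_{L,\varepsilon}$ for every real $\varepsilon\ge0$. It is invariant under orthogonal conjugation.

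With $\rho$ the spectral radius, let

$$\Lambda(B)=\Lambda_\varepsilon(B)=\max_G\big[\,2\log\rho(M)-\mathcal I(G)\,\big].\tag{2.2}$$

**Lemma 2.3.1** (Laplace principle). *Let $L\to\infty$ and $\varepsilon_L\to\varepsilon$, and let $G$ have the law with parameters $(L,\varepsilon_L)$. Let $M_L$ be affine $\mathbb C^{d\times d}$-valued functions of $G$ converging to $M_\varepsilon(B,\cdot)$. Then*

$$\tfrac1L\log\mathbb E\|M_L^L\|_F^2\to\Lambda_\varepsilon(B).$$

*If $p$ is a polynomial and $O$ is an open set containing all maximisers in (2.2), then*

$$\limsup\tfrac1L\log\mathbb E\big[|p(G)|\,\|M_L^L\|_F^2\,\mathbf 1_{G\notin O}\big]<\Lambda_\varepsilon(B).$$

**Lemma 2.3.2** (A priori bound). *For each $C$, the matrices $B$ satisfying $F_{L,\varepsilon}(B)\le C^L$ for some $L\ge d$ and $\varepsilon\le C$ form a bounded set.*

Both lemmas are proved in Appendix A.

**Corollary 2.3.3.** *If $L\to\infty$ and $\varepsilon_L\to\varepsilon$, then $\frac1L\log\min F_{L,\varepsilon_L}\to\min\Lambda_\varepsilon$. Minimisers exist and stay bounded, and their limit points minimise $\Lambda_\varepsilon$. The same holds within the symmetric matrices.*

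*Proof.* Comparison with $B=0$ and Lemma 2.3.2 give existence and boundedness. If minimisers $B_L$ converge to $B$, apply Lemma 2.3.1 to both sides of $F(B_L)\le F(B')$, for any fixed competitor $B'$. □

## 2.4 Emergence of a complex structure

Fix $\varepsilon\ge0$. An eigenvalue of $M$ belongs to an invariant line or plane, so we first compute the cost of making a subspace invariant.

**Lemma 2.4.1** (Cost of an invariant subspace). *Let $Q\in\mathbb R^{d\times m}$ have orthonormal columns. Put $B_Q=Q^\top BQ$ and $E=BQ-QB_Q$, and assume that $T=I-\varepsilon B_Q$ is invertible. Define*

$$\pi_Q=\frac1{2\varepsilon^2}\log\frac{\det(T^\top T+\varepsilon^2E^\top E)}{\det(T^\top T)}\ge0,$$

*with $\pi_Q=\frac12\|E\|_F^2$ for $\varepsilon=0$. If $\mathcal I(G)<\infty$ and $M$ preserves the range of $Q$, then for a symmetric $\Gamma$,*

$$MQ=Q(B_Q+\Gamma T),\qquad\mathcal I(G)\ge\mathcal I(\Gamma)+\pi_Q.$$

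*Every symmetric $\Gamma$ of finite cost arises, with equality, from exactly one $G$. For $\varepsilon=0$ this is $G=Q\Gamma Q^\top-EQ^\top-QE^\top$.*

*Proof.* For $\varepsilon=0$, invariance says that the off-diagonal block of $G$ is $-E$. The block on the orthogonal complement is free, and its optimal value is zero.

For $\varepsilon>0$, let $H=I-\varepsilon G\succ0$ and $Y=(I-\varepsilon B)Q=QT-\varepsilon E$. Since $I-\varepsilon M=H(I-\varepsilon B)$, invariance means $HY=QH_1T$ for some $H_1=I-\varepsilon\Gamma$. This is the formula for $MQ$. The identity $Y^\top HY=T^\top H_1T$ shows that $H_1$ is symmetric and positive definite. Moreover,

$$H-QH_1Q^\top=H-HY(Y^\top HY)^{-1}Y^\top H.$$

This matrix vanishes on the range of $Y$. On the orthogonal complement it is a Schur complement $H_2\succ0$ of $H$. Therefore

$$\operatorname{tr}H=\operatorname{tr}H_1+\operatorname{tr}H_2,\qquad\det H=\det H_1\det H_2\,\frac{\det(T^\top T)}{\det(Y^\top Y)}.$$

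It follows that $\mathcal I(G)=\mathcal I(\Gamma)+\pi_Q+\mathcal I\big((I-H_2)/\varepsilon\big)$. Any $H_1,H_2\succ0$ can occur, and the last term vanishes exactly when $H_2=I$. □

For $\beta\in\mathbb R$ and $\kappa\ge0$, write $\alpha=1-\varepsilon\beta$ and define the continuous functions

$$\begin{aligned}
\varphi(\beta)&=\max_g\big[\log(\beta+\alpha g)^2-\iota(g)\big],\\
\psi(\beta,\kappa)&=\varphi(\beta)-\frac1{2\varepsilon^2}\log\Big(1+\frac{\varepsilon^2\kappa^2}{\alpha^2}\Big)\qquad(\alpha>0),\\
\chi(\beta,\kappa)&=\max_g\Big[\log\big((\beta+\alpha g)^2+\kappa^2(1-\varepsilon g)^2\big)-2\iota(g)\Big].
\end{aligned}$$

For $\varepsilon=0$, read $\psi=\varphi-\kappa^2/2$. The function $\psi$ accounts for real eigenvalues of $M$ and strictly decreases in $\kappa$. The function $\chi$ accounts for non-real ones and strictly increases in $\kappa$.

**Lemma 2.4.2** (Bounds on $\Lambda$).

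1. *For a unit vector $x$, put $\beta_x=x^\top Bx$ and $\kappa_x=\|Bx-\beta_xx\|$. If $\varepsilon\beta_x<1$, then $\Lambda(B)\ge\psi(\beta_x,\kappa_x)$.*
2. *A real eigenvalue $\beta$ of $B$ gives $\Lambda(B)\ge\varphi(\beta)$. A non-real pair $\beta\pm i\kappa$ gives $\Lambda(B)\ge\chi(\beta,\kappa)$.*
3. *We have $\Lambda(\beta I)=\varphi(\beta)$. For $J\in\mathcal J_d$ and $\alpha>0$,*
$$\Lambda(\beta I+\kappa J)=\max\{\psi(\beta,\kappa),\chi(\beta,\kappa)\}.$$

*Proof.* Item 1 is Lemma 2.4.1 with $Q=x$. For item 2, take $G$ to be $g$ times the orthogonal projection onto the corresponding invariant line or plane of $B$. There $M$ acts as $B+g(I-\varepsilon B)$.

If $B=\beta I$, then $M=\beta I+\alpha G$, which gives the first formula in item 3. In the second, the lower bound follows from items 1 and 2. For the upper bound, let $\mu$ be an eigenvalue of $M$.

If $\mu$ is real, apply Lemma 2.4.1 to its eigenvector. We have $B_Q=\beta$ and $\|E\|=\kappa$, so $\log\mu^2-\mathcal I(G)\le\psi(\beta,\kappa)$.

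Otherwise, apply the lemma to the invariant plane of $\mu$, in an orthonormal basis with $\Gamma=\operatorname{diag}(g_1,g_2)$. Then $B_Q=\beta I+\kappa'J_2$, where $J_2$ is the quarter turn and $|\kappa'|\le\kappa$. With $g=(g_1+g_2)/2$,

$$\begin{aligned}|\mu|^2=\det(B_Q+\Gamma T)&=(\beta+\alpha g_1)(\beta+\alpha g_2)+\kappa'^2(1-\varepsilon g_1)(1-\varepsilon g_2)\\&\le(\beta+\alpha g)^2+\kappa^2(1-\varepsilon g)^2.\end{aligned}$$

Strict convexity of $\iota$ gives $\mathcal I(G)\ge2\iota(g)$, with equality only if $E=0$ and $G=gQQ^\top$. Hence $\log|\mu|^2-\mathcal I(G)\le\chi(\beta,\kappa)$. □

**Lemma 2.4.3** (The planar problem). *Define*

$$\Lambda^{\rm odd}=\min_\beta\varphi(\beta),\qquad\Lambda^{\rm ev}=\inf_{\alpha>0,\ \kappa\ge0}\max\{\psi,\chi\}.$$

*The infimum is attained at a unique point $(\beta_*,\kappa_*)$. There $\kappa_*>0$ and $\psi=\chi=\Lambda^{\rm ev}<\Lambda^{\rm odd}$. Moreover, $\chi\le\Lambda^{\rm odd}$ implies $\alpha>0$. For $\varepsilon=0$, the values are those stated in Section 2.1.*

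*Proof.* **Step 1: Compactness.** Taking $g=0$ gives $\varphi\ge\log\beta^2$ and $\chi\ge\log(\beta^2+\kappa^2)$. For $\varepsilon>0$, the substitution $h=1-\varepsilon g$ gives

$$\varphi(\beta)+\log\varepsilon^2=\max_{h>0}\Big[\log(1-\alpha h)^2-\frac{h-1-\log h}{2\varepsilon^2}\Big].\tag{2.3}$$

For small $\alpha>0$ this is negative, since the first term is negative for $h<2/\alpha$ and at most $2\alpha h$ otherwise. Thus $\varepsilon^2e^{\Lambda^{\rm odd}}<1$. The set $\{\chi\le\Lambda^{\rm odd}\}$ is therefore a compact subset of $\{\alpha>0\}$.

**Step 2: The gap.** Let $\beta_0$ minimise $\varphi$. The corresponding $\alpha$ is positive and $\iota'(0)=0$, so $g=0$ is not a maximiser in $\varphi(\beta_0)$. Since $\iota>0$ elsewhere, $\chi(\beta_0,0)<\varphi(\beta_0)$. For small $\kappa>0$, both $\psi(\beta_0,\kappa)$ and $\chi(\beta_0,\kappa)$ are then below $\Lambda^{\rm odd}$.

Hence $\Lambda^{\rm ev}<\Lambda^{\rm odd}$, and the infimum is attained. Every minimiser has $\kappa>0$, because $\psi(\beta,0)=\varphi(\beta)$. Monotonicity in $\kappa$ then forces $\psi=\chi$ there.

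**Step 3: Uniqueness for $\varepsilon>0$.** Use the coordinates $\alpha$ and $r=\alpha^2+\varepsilon^2\kappa^2$ on the convex domain $\{\alpha>0,\ r\ge\alpha^2\}$. The argument of the logarithm in $\chi$ is $(1-2\alpha h+rh^2)/\varepsilon^2$. This is affine in $(\alpha,r)$, so $\chi$ has convex sublevel sets. Substituting $\lambda=\alpha h$ in (2.3) gives

$$e^{2\varepsilon^2\psi}=\frac{u(\alpha)}r,\qquad u(\alpha)=\max_{\lambda>0}\ e\lambda\,\Big|\frac{1-\lambda}\varepsilon\Big|^{4\varepsilon^2}\alpha e^{-\lambda/\alpha}.$$

Each function $\alpha e^{-\lambda/\alpha}$ is strictly convex and the maximum is attained, so $u$ is strictly convex. Two distinct minimisers have the same $\psi$, hence different $\alpha$. Their midpoint would have $\chi\le\Lambda^{\rm ev}$ and $\psi<\Lambda^{\rm ev}$, contradicting Step 2.

**Step 4: The case $\varepsilon=0$.** Both functions strictly increase in $|\beta|$, so $\beta_*=0$. For $\kappa^2\le2$,

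$$\psi(0,\kappa)=\log\frac4e-\frac{\kappa^2}2,\qquad\chi(0,\kappa)=\log\frac2e+\frac{\kappa^2}2,$$

with maximisers $g^2=4$ and $g^2=2-\kappa^2$, respectively. They agree at $\kappa^2=\log2$. □

**Proposition 2.4.4** (Minimisers of $\Lambda$). *For odd $d$, and among symmetric matrices for any $d$, the minimum of $\Lambda$ is $\Lambda^{\rm odd}$. For even $d$, the unrestricted minimum is $\Lambda^{\rm ev}$, attained exactly on $\beta_*I+\kappa_*\mathcal J_d$.*

*Proof.* In the first two cases $B$ has a real eigenvalue, and Lemma 2.4.2 gives the claim.

Let $d$ be even. The stated matrices attain $\Lambda^{\rm ev}$. Conversely, suppose that $\Lambda(B)\le\Lambda^{\rm ev}$. Then $B$ has no real eigenvalue. Let $V$ be any invariant plane of $B$, with eigenvalues $\beta\pm i\kappa$. We have $\chi(\beta,\kappa)\le\Lambda^{\rm ev}$, and hence $\alpha>0$.

**Step 1: The restriction to $V$.** With a suitable orientation, $B|_V=\beta I+\kappa'J_2+S$. Here $S$ is symmetric with eigenvalues $\pm\delta$, where $\kappa'>\delta\ge0$ and $\kappa^2=\kappa'^2-\delta^2$.

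The matrix $J_2S$ is also symmetric with eigenvalues $\pm\delta$. Thus some unit $x\in V$ satisfies $Sx=-\delta J_2x$. It has $\beta_x=\beta$ and $\kappa_x=\kappa'-\delta\le\kappa$, so

$$\Lambda^{\rm ev}\ge\psi(\beta,\kappa'-\delta)\ge\psi(\beta,\kappa).$$

Lemma 2.4.3 forces $(\beta,\kappa)=(\beta_*,\kappa_*)$ and equality throughout. Hence $\delta=0$.

**Step 2: The complement is invariant.** Suppose that for a unit vector $w\perp V$, the projection $b$ of $Bw$ onto $V$ is nonzero. Choose $v\in V$ with $J_2v=-b/\|b\|$, and let $x=v\cos s+w\sin s$. Since $v\perp b$,

$$\beta_x=\beta_*+O(s^2),\qquad\kappa_x^2=\kappa_*^2-2s\kappa_*\|b\|+O(s^2).$$

Holding a maximiser $g$ fixed shows that $\varphi(\beta_x)\ge\varphi(\beta_*)-O(s^2)$. Thus $\psi(\beta_x,\kappa_x)>\Lambda^{\rm ev}$ for small $s>0$, a contradiction.

Repeating both steps inside $V^\perp$ splits $B$ into orthogonal blocks $\beta_*I+\kappa_*J_2$. □

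## 2.5 Global minimisers

We now pass from convergence to exact equality. Let $d$ be even, $J=J_2\oplus\dots\oplus J_2$, $\kappa=\sqrt{\log2}$ and $B_*=\kappa J$.

Let $\mathcal G$ be the set of maximisers in (2.2) for $\varepsilon=0$ and $B=B_*$. The equality cases in the proof of Lemma 2.4.2 show that its elements are of two types. Below, $x$ is a unit vector, $y=Jx$, and $\xi_G(D)$ is the derivative of $2\log\rho$ at $B_*+G$ in a real direction $D$.

**Real type.** Here $G=gxx^\top-\kappa(xy^\top+yx^\top)$ with $g^2=4$. The dominant eigenvalue of $B_*+G$ is $g$, with right eigenvector $x$ and left eigenvector $x-(2\kappa/g)y$. Hence

$$\xi_G(D)=\tfrac g2\,x^\top Dx-\kappa\,y^\top Dx.\tag{2.4}$$

**Complex type.** Here $G=g(xx^\top+yy^\top)$ with $g^2=2-\log2$. The matrix $B_*+G$ is normal, with dominant eigenvalues $g\pm i\kappa$ and eigenvectors $x\mp iy$. Hence

$$\xi_G(D)=\tfrac g2(x^\top Dx+y^\top Dy)+\tfrac\kappa2(y^\top Dx-x^\top Dy).\tag{2.5}$$

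In both types the dominant eigenvalues are simple and have modulus at least $\sqrt2$. All others have modulus at most $\kappa<1$.

Consider a sequence with $L\to\infty$, $\varepsilon_L\to0$ and minimisers $B_L\to B_*$. Write $M_L=M_{\varepsilon_L}(B_L,G)$ and

$$q(M)=\operatorname{tr}\big(M^L(M^L)^\top\big).$$

This is a polynomial in $M$, equal to $\|M^L\|_F^2$ for real $M$. Let $\nu_L$ be the law of $G$ reweighted by $q(M_L)/F(B_L)$. By Lemma 2.3.1, we may pass to a subsequence along which $\nu_L$ converges weakly to a probability measure $\nu$ on $\mathcal G$.

**Lemma 2.5.1** (Local asymptotics). *For real $M$ near $B_*+\mathcal G$, we have $q(M)\asymp\rho(M)^{2L}$ uniformly in $L$. If $p$ is a polynomial and $D_L\to D$ are real affine matrix functions of $G$, then*

$$\frac{\mathbb E\big[p(G)\,q(M_L+zD_L/L)\big]}{F(B_L)}\longrightarrow\int p(G)\,e^{z\xi_G(D)}\,d\nu$$

*locally uniformly in $z\in\mathbb C$. In particular, all derivatives in $z$ converge.*

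*Proof.* Near $B_*+G$, for $G\in\mathcal G$, the dominant eigenvalues $\mu_j$ and their spectral projections $P_j$ are analytic in $M$. Moreover, $M^L=\sum_j\mu_j^LP_j+O(1)$. Therefore

$$q(M)=\sum_{j,j'}(\mu_j\mu_{j'})^L\operatorname{tr}(P_jP_{j'}^\top)+O\big(\rho(M)^L\big).$$

Together with $q\ge\rho^{2L}$ for real $M$, this proves the first claim.

At a point of real type, the single coefficient is positive. At a point of complex type, it is $0$ for $j=j'$ and $1$ for $j\ne j'$, and $|\mu_1|=|\mu_2|$ for all nearby real $M$. Along any sequence $G_L\to G\in\mathcal G$,

$$\Big(\frac{\mu_j(M_L+zD_L/L)}{\mu_j(M_L)}\Big)^L\to\exp\Big(z\,\frac{\partial_D\mu_j}{\mu_j}\Big).$$

Thus $q(M_L+zD_L/L)/q(M_L)\to e^{z\xi_G(D)}$, and this ratio is bounded near $\mathcal G$ for bounded $z$. The contribution away from $\mathcal G$ is negligible by Lemma 2.3.1. Integrating against $\nu_L$ and applying Vitali's theorem finishes the proof. □

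Changing $B_L$ by $D$ changes $M_L$ by $(I-\varepsilon_LG)D$. Stationarity of $B_L$ therefore gives, for every constant real matrix $D$,

$$\int\xi_G(D)\,d\nu=0.\tag{2.6}$$

**Lemma 2.5.2** (Directions between minimisers). *Suppose that $B_L'=B_L+s_LD_L/L$ are also minimisers, where $s_L>0$, $s_L/L\to0$ and $D_L\to D$. Then $\xi_G(D)=0$ on $\operatorname{supp}\nu$.*

*Proof.* Suppose not. Then $z\mapsto\int e^{z\xi_G(D)}d\nu$ has positive second derivative on $\mathbb R$. If $s_L$ has a bounded subsequence, Lemma 2.5.1 makes $F$ strictly convex on the segment from $B_L$ to $B_L'$, for large $L$ in that subsequence. This is impossible between two minimisers.

Hence $s_L\to\infty$. By (2.6), some $G_0\in\operatorname{supp}\nu$ has $\xi_{G_0}(D)>0$. Since $\log\rho$ is continuously differentiable on real matrices near $B_*+G_0$, Lemma 2.5.1 gives

$$q\big(M_{\varepsilon_L}(B_L',G)\big)\ge c\,e^{cs_L}q(M_L)$$

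for some $c>0$ and all $G$ in an open neighbourhood $O$ of $G_0$. As $\liminf\nu_L(O)>0$, we obtain $F(B_L')/F(B_L)\to\infty$, again a contradiction. □

**Proposition 2.5.3** (Exact isotropy). *For all sufficiently large $L$ and all $\varepsilon\ge0$ below a constant depending only on $d$, the minimisers of $F_{L,\varepsilon}$ form a single set $\beta_{L,\varepsilon}I+\kappa_{L,\varepsilon}\mathcal J_d$ with $\kappa_{L,\varepsilon}>0$.*

*Proof.* Call a minimiser *normalised* if its skew-symmetric part is $\bigoplus_jk_jJ_2$ with all $k_j\ge0$. Every minimiser is orthogonally conjugate to a normalised one. As $L\to\infty$ and $\varepsilon\to0$, normalised minimisers tend to $B_*$, by Corollary 2.3.3 and Proposition 2.4.4.

It suffices to show that they eventually lie in $\operatorname{span}(I,J)$ and are unique. If either assertion fails, take a sequence $B_L$ of counterexamples and construct $\nu$ as above.

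**Step 1: Both types occur.** We have $\xi_G(J)=-\kappa$ for the real type and $\xi_G(J)=\kappa$ for the complex type. By (2.6), $\operatorname{supp}\nu$ contains a point $G_1$ of real type and a point $G_2$ of complex type. Let $g_1,g_2$ be their parameters.

**Step 2: Averaging.** The orthogonal matrices commuting with $J$ form a group $\mathcal U\cong U(d/2)$. It acts transitively on the unit sphere, and its commutant is $\operatorname{span}(I,J)$. Let $\Delta_L$ be $B_L$ minus its average under conjugation by $\mathcal U$.

Suppose that $\Delta_L\neq0$, and pass to a subsequence with $\Delta_L/\|\Delta_L\|\to\Delta$. For each $U\in\mathcal U$, the matrix $U^\top B_LU$ is another minimiser. Lemma 2.5.2 gives $\xi_{G_i}(U^\top\Delta U)=\xi_{G_i}(\Delta)$. Averaging over $U$ shows that this common value is zero. By transitivity, (2.4) with $g=g_1$ and (2.5) with $g=g_2$ vanish at $D=\Delta$ for every unit $x$.

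**Step 3: Rigidity.** The skew-symmetric part of $\Delta$ commutes with $J$. We can therefore write $\Delta=S_1+JS_2+S_3$ with symmetric $S_j$, where $S_1,S_2$ commute with $J$ and $S_3$ anticommutes with it. The two vanishing quadratic forms have symmetric matrices

$$\tfrac{g_1}2S_1-\kappa S_2+\big(\tfrac{g_1}2I+\kappa J\big)S_3=0,\qquad g_2S_1+\kappa S_2=0.$$

The anticommuting part gives $S_3=0$. Adding the equations gives $(g_1/2+g_2)S_1=0$. Since $|g_1/2|=1\ne|g_2|$, we get $S_1=S_2=0$. This contradicts $\|\Delta\|=1$.

**Step 4: Uniqueness.** Two sequences of distinct normalised minimisers would now give, by Lemma 2.5.2, a nonzero $D\in\operatorname{span}(I,J)$ with $\xi_{G_1}(D)=\xi_{G_2}(D)=0$. For such $D$ the forms do not depend on $x$, so Step 3 excludes this. □

# 3 Context collapse

## 3.1 Recursive self-labelling with cumulative data

Fix a global minimiser $A$ for context length $n$, and a prompt of $n$ correctly labelled examples with $w_*\ne0$. At each time $t\ge n$:

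- Run (1.1) on all $t$ examples, with $1/t$ in place of $1/n$, and call the result $\hat w_t$.
- Draw a fresh query $x_{t+1}\sim\mathcal N(0,I)$.
- Append it to the context with the label $y_{t+1}=\hat w_t^\top x_{t+1}$.

For least squares, accumulating data prevents collapse [Ger+24; Ott26, Corollary 3.3.8]. The optimal transformer behaves differently.

**Theorem 3.1.1** (Context collapse). *Let $d$ be even, let $L$ be sufficiently large depending on $d$, and let $n$ be sufficiently large depending on $d$ and $L$. With $A=aI+kJ$, put*

$$\theta=\operatorname{Re}\,(1-a+ik)^L.$$

*Almost surely, $t^\theta\|\hat w_t\|$ converges to a limit in $(0,\infty)$. Moreover:*

1. *If $L\equiv0,1\pmod4$, then $\theta>0$, so $\hat w_t\to0$.*
2. *If $L\equiv2,3\pmod4$, then $\theta<0$, so the test error $\|\hat w_t-w_*\|^2$ tends to infinity.*

*Proof.* By Lemma 3.3.1, as $n\to\infty$ the number $1-a+ik$ tends to zero, and its argument is $\pi/2-\delta$ with $\delta>0$ tending to zero. Thus $\theta$ has the sign of $\cos(L\pi/2-L\delta)$, which gives both cases. The convergence is Lemma 3.2.1. □

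## 3.2 Behaviour of $\hat w_t$

**Lemma 3.2.1.** *If $A=aI+kJ$ and $|1-a+ik|<1$, then $t^\theta\|\hat w_t\|$ converges almost surely to a limit in $(0,\infty)$.*

*Proof.* Put $S_t=\frac1t\sum_{i\le t}x_ix_i^\top$, $c_t=\sum_{i\le t}x_iy_i$ and $R(S)=\sum_{j<L}(I-A^\top S)^jA^\top$. Then

$$\hat w_t=\frac{R(S_t)c_t}t,\qquad c_{t+1}=\Big(I+\frac1tx_{t+1}x_{t+1}^\top R(S_t)\Big)c_t.$$

Almost surely $c_n\neq0$ and every factor is invertible, so $u_t=c_t/\|c_t\|$ is defined. Also, almost surely, $S_t-I=O(t^{-1/3})$ and $\|x_t\|^2=O(\log t)$. Hence

$$\log\frac{\|c_{t+1}\|}{\|c_t\|}=\frac1t\,u_t^\top x_{t+1}x_{t+1}^\top R(I)u_t+O(t^{-5/4}).$$

The matrix $R(I)=I-(I-A^\top)^L$ equals $(1-\theta)I$ plus a multiple of $J$. The main term therefore has conditional mean $(1-\theta)/t$ and conditional variance $O(t^{-2})$. By $L^2$ martingale convergence, $\log\|c_t\|-(1-\theta)\log t$ converges almost surely. Finally, $R(S_t)\to R(I)$, which is a nonzero multiple of an orthogonal matrix. □

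## 3.3 Behaviour of the learned step

**Lemma 3.3.1.** *For even $d$ and each sufficiently large $L$, both $\sqrt n\,k$ and $n(1-a)$ have finite positive limits as $n\to\infty$.*

*Proof.* Fix $L$ and let $\varepsilon\to0$. On $\|G\|\le\varepsilon^{-1/8}$,

$$\mathcal I(G)=\tfrac14\operatorname{tr}G^2+\tfrac\varepsilon6\operatorname{tr}G^3+O(\varepsilon^{3/2}).$$

The remaining region is negligible by (A.1). The cubic term is odd, so it does not affect the normalising constant to first order. Thus, coefficientwise as polynomials in $B$,

$$F_{L,\varepsilon}=F_{L,0}-\varepsilon F^{(1)}+o(\varepsilon),\qquad F^{(1)}(B)=\mathbb E\Big[q'[GB]+\frac L6\,q\operatorname{tr}G^3\Big].$$

Here the expectation is taken at $\varepsilon=0$, and $q$ and its directional derivatives are evaluated at $B+G$.

Lemma 2.3.2 and uniqueness in Proposition 2.5.3 give $(\beta_{L,\varepsilon},\kappa_{L,\varepsilon})\to(\beta_{L,0},\kappa_{L,0})$. Since $F_{L,0}(-B)=F_{L,0}(B)$ and $-J$ is orthogonally conjugate to $J$, the restriction of $F_{L,0}$ to $\operatorname{span}(I,J)$ is even in the coefficient $\beta$ of $I$. Hence $\beta_{L,0}=0$. Stationarity in $\beta$ now yields

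$$\frac{\beta_{L,\varepsilon}}\varepsilon\longrightarrow\gamma_L:=\frac{\partial_\beta F^{(1)}}{\partial_\beta^2F_{L,0}}=\frac{\mathbb E\big[q''[I,GB]+q'[G]+\frac L6\,q'[I]\operatorname{tr}G^3\big]}{\mathbb E\,q''[I,I]}$$

at $B=\kappa_{L,0}J$, provided that the denominator is nonzero.

Next let $L\to\infty$, and divide numerator and denominator by $L^2F_{L,0}(B)$. By Lemma 2.5.1 and polarisation, along any subsequence with $\nu_L\to\nu$ they converge to

$$\int\xi_G(I)\Big(\xi_G(GB_*)+\frac{\operatorname{tr}G^3}6\Big)d\nu\qquad\text{and}\qquad\int\xi_G(I)^2\,d\nu\ge1.$$

By (2.4) and (2.5), the expression in parentheses equals

$$\begin{aligned}
-\frac{g\kappa^2}2+\frac{g^3+3g\kappa^2}6&=\frac43\,\xi_G(I)&&\text{(real type)},\\
g\kappa^2+\frac{g^3}3&=\frac{2+2\log2}3\,\xi_G(I)&&\text{(complex type)}.
\end{aligned}$$

Both constants exceed $1$. For large $L$, the denominator is therefore positive and $\gamma_L>1>(d+1)/L$. By (2.1),

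$$k=\varepsilon\big(\kappa_{L,0}+o(1)\big),\qquad1-a=\varepsilon^2\Big(\gamma_L-\frac{d+1}L+o(1)\Big).\qquad\square$$

# 4 Conclusion

Rotation makes prompts with a large real error eigenvalue exponentially rarer, but enlarges the non-real eigenvalues. In even dimension a complex structure balances the two effects. In odd dimension every matrix leaves some line unrotated, and that line alone removes the exponential gain.

**Limitations and outlook** The dimension is fixed, the thresholds on $L$ and $n$ are not explicit, and the regime $L/n\to\infty$ is not covered. The parity gap concerns the expected loss, which is dominated by rare prompts. The exponent $\theta$ is small, of size $O(n^{-L/2})$ for fixed $L$, so the collapse is slow. We have not determined the exact minimisers in odd dimension, nor whether exact isotropy persists for every finite ratio $L/n$.

# A Appendix: deferred proofs

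Since $\iota'(g)=g/(2(1-\varepsilon g))$, for bounded $\varepsilon$ there are constants $c,C>0$ with

$$e^{-\mathcal I(G)}\le Ce^{-c\|G\|}.\tag{A.1}$$

The left side is jointly continuous in $(\varepsilon,G)$ and has maximum $1$ at $G=0$.

## A.1 Proof of Lemma 2.3.1

Cauchy's formula on the circle of radius $\rho(M)+\eta$, combined with Cramer's rule, gives

$$\rho(M)^L\le\|M^L\|_F\le C_\eta(1+\|M\|)^d\,(\rho(M)+\eta)^L\qquad(\eta>0).$$

Let $u_{L,\eta}=(\rho(M_L)+\eta)^2e^{-\mathcal I}$, with $\mathcal I$ taken at $\varepsilon_L$. By (A.1), these functions decay exponentially, uniformly in $L$. They converge uniformly to a continuous function $u_\eta$, and $u_\eta\to u_0$ uniformly as $\eta\to0$.

For a closed set $K$ and any weight $w\ge0$ of polynomial growth, bounding $L-1$ factors by their supremum gives

$$\limsup\Big(\int_Kw\,u_{L,\eta}^L\Big)^{1/L}\le\max_Ku_\eta.$$

Integration over small balls gives $\liminf(\int u_{L,0}^L)^{1/L}\ge\max u_0=e^{\Lambda(B)}$. The same two estimates show that the normalising constant of the density is $e^{o(L)}$. Now let $\eta\to0$, with $K$ the whole space or the complement of $O$. □

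## A.2 Proof of Lemma 2.3.2

On a fixed small ball about zero, the density of $G$ is at least $c^L$. Since $|\operatorname{tr}M^j|\le d\,\rho(M)^j$, Hölder's inequality bounds the integrals of $|\operatorname{tr}M^j|$ over this ball for $j\le2d$. The traces are polynomials in $G$ of bounded degree, so their coefficients are bounded. Their constant terms bound the eigenvalues of $B$, by Newton's identities.

With $T=I-\varepsilon B$,

$$\operatorname{tr}M^2=\operatorname{tr}B^2+2\operatorname{tr}(GTB)+\operatorname{tr}(GTGT).$$

Evaluating the quadratic term at $e_ie_i^\top$ and $e_ie_j^\top+e_je_i^\top$ bounds $T_{ii}^2$ and $T_{ij}^2+T_{ji}^2+2T_{ii}T_{jj}$. Thus $T$ is bounded, which suffices when $\varepsilon$ is bounded away from zero.

For small $\varepsilon$ we have $\det T\ge1/2$, so $T^{-1}$ is bounded. The matrix $Y=TB$ has bounded eigenvalues, and the linear term above bounds its symmetric part. Hence $\|Y\|_F^2=\frac12\|Y+Y^\top\|_F^2-\operatorname{tr}Y^2$ is bounded, and so is $B=T^{-1}Y$. □
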